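# A short proof of the Frieze–Kannan bound for the planted clique problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

With high probability (whp), the largest clique of the random graph $G_{n,1/2}$ has $(2+o(1))\log_2 n$ vertices. In the planted clique problem, studied by Jerrum [9] and Kučera [10], one adds all the edges inside a hidden set $P$ of $p$ vertices and asks for $P$. Vertex degrees reveal $P$ when $p$ is a large multiple of $(n\log n)^{1/2}$ [10]. Alon, Krivelevich and Sudakov [2] reached $p=\Omega(n^{1/2})$ by using eigenvectors.

Frieze and Kannan [7] proposed maximizing a cubic form instead of a quadratic one. Its coefficients record the parity of the number of edges in each triple of vertices. Their main theorem says that, for $p=C_1n^{1/3}(\log n)^4$, the triples not contained in $P$ whp contribute $O(n^{1/2}(\log n)^4)$, uniformly over unit vectors. The clique contributes about $p^{3/2}$, and so it determines where the maximum lies.

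The proof in [7] averages over partitions of the vertices into three parts, cuts each vector into nearly flat pieces, and considers cases according to how the pieces meet $P$. It then uses a martingale inequality, a net, and a moment calculation based on counting multigraphs. The simplest later proof that we know is by Brubaker and Vempala [5], whose method also covers forms of higher degree. For cubic forms they obtain the same bound. They keep the partitions and a decomposition of the vectors, and replace the counting by nested applications of a concentration lemma, itself proved with a net. The clique is handled by a further decomposition.

In this paper we prove the theorem with one exponential moment and one union bound, and with $(\log n)^2$ in place of $(\log n)^4$. We list the clique first and the other vertices in decreasing order of their weight in the vector, and charge each triple to its last vertex. Whp the first $m$ vertices are charged $O(m(\log n)^2)$ in total, whatever the list. Since the $r$th largest coordinate of a unit vector is at most $r^{-1/2}$, summation by parts finishes the proof. There are no three-part partitions, decompositions into flat pieces, nets or cases. The whole argument is Section 3, and it quotes no concentration inequality.

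A more careful union bound (Section 4) removes the logarithms and gives $O(n^{1/2}+p)$. This is the right order for every $p<n$, and to our knowledge it is new. We treat only cubic forms, and we give no algorithm for maximizing them.

The individual devices are known. Exposing vertices one at a time goes back to Shamir and Spencer [12], and comparing the moments of a quadratic form with Gaussian moments to Hanson and Wright [8]. Our rounding step is a variant of one used by Bilu and Linial [3] for matrices with zero diagonal. Organizing a union bound by the sizes of the coordinates appears in the Kahn–Szemerédi argument [6], in Bourgain [4], and in Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1], whose scheme is close to that of Section 4. The moment calculation in [7] already uses only the edges at the largest of three pieces, and our ordering plays a similar role. For recent bounds without logarithms for sparse tensors with independent entries, see Lucca and Pesenti [11]. The entries here are not independent.

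## 2 The parity form and the main result

Let $n\ge3$, fix $P\subseteq[n]$ with $|P|=p\ge1$, and let $G$ be the union of $G_{n,1/2}$ and the complete graph on $P$. For $i\ne j$ put $\epsilon_{ij}=1$ if $ij$ is an edge of $G$, and $\epsilon_{ij}=-1$ otherwise. The signs of the pairs not contained in $P$ are independent and uniform. Define

$$
A_{ijk}=\begin{cases}\epsilon_{ij}\epsilon_{ik}\epsilon_{jk}& i,j,k\text{ distinct},\\ 0&\text{otherwise},\end{cases}
\qquad
B_{ijk}=\begin{cases}0& i,j,k\in P,\\ A_{ijk}&\text{otherwise}.\end{cases}
$$

These are the arrays $A$ and $B$ of [7]. Write

$$
B(x,y,z)=\sum_{i,j,k}B_{ijk}x_iy_jz_k,\qquad \|B\|=\max_{|x|=|y|=|z|=1}|B(x,y,z)|,
$$

and define $A(x,y,z)$ in the same way. The length $|x|$ is Euclidean and logarithms are natural.

**Theorem 1.** *With probability at least $1-5n^{-2}$,*

$$
\|B\|\le 1300\,(n^{1/2}+p)(\log n)^2 .
$$

When $p=C_1n^{1/3}(\log n)^4$, we have $p\le n^{1/2}$ for large $n$. So Theorem 1 contains the main theorem of [7], which asserts that $\Pr(\|B\|\ge C_3n^{1/2}(\log n)^4)=o(1)$ for this $p$ and some constant $C_3$.

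**Theorem 2.** *With probability at least $1-e^{-\sqrt n}$,*

$$
\|B\|\le 25000\,(n^{1/2}+p).
$$

Let $u$ be the unit vector with $u_i=p^{-1/2}$ for $i\in P$ and $u_i=0$ elsewhere. Theorem 2 sharpens the two corollaries drawn in [7].

**Corollary 3.** *There is an absolute constant $C$ such that whp $|A(x,y,z)|\le C(n^{1/2}+p)$ for all unit vectors $x,y,z$ of which at least one is orthogonal to $u$.*

**Corollary 4.** *Suppose that $p/n^{1/3}\to\infty$. Then whp every maximizer $(x^*,y^*,z^*)$ of $A(x,y,z)$ over unit vectors satisfies*

$$
\min\{|x^*\cdot u|,\ |y^*\cdot u|,\ |z^*\cdot u|\}=1-o(1),
$$

*and every maximizer $x^*$ of $A(x,x,x)$ over unit vectors satisfies $x^*\cdot u=1-o(1)$.*

**Remark 1.** Theorem 2 is best possible up to the constant whenever $p<n$. Fix $i\notin P$ and $j\ne i$, and let $x=e_i$, the $i$th coordinate vector. Taking $y=e_j$ and $z_k=B_{ijk}/\sqrt{n-2}$ gives $\|B\|\ge\sqrt{n-2}$. Taking instead $y=z$, with $y_k=\epsilon_{ik}p^{-1/2}$ for $k\in P$ and $y_k=0$ elsewhere, gives $\|B\|\ge p-1$.

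## 3 Proof of Theorem 1

We first reduce the theorem to Lemma 1 below, which is proved in Section 3.1. Let

$$
f(x)=\sum_{i<j<k}B_{ijk}x_ix_jx_k=\tfrac16B(x,x,x).
$$

Since $B$ is symmetric, $B(x,y,z)=\frac14\sum_{s,t=\pm1}st\,f(x+sy+tz)$. As $f$ is odd and homogeneous of degree 3, it follows that

$$
\|B\|\le 27\max_{|x|=1}f(x). \tag{1}
$$

Also, $f$ is an affine function of each coordinate separately, so its maximum over a box is attained at a corner:

$$
\text{if }|x_i|\le b_i\text{ for all }i,\text{ then }f(x)\le f(v)\text{ for some }v\text{ with }|v_i|=b_i\text{ for all }i. \tag{2}
$$

Define weights

$$
(w_1,\dots,w_n)=\Big(1,\tfrac1{\sqrt2},\dots,\tfrac1{\sqrt p},\ \ 1,\tfrac1{\sqrt2},\dots,\tfrac1{\sqrt{n-p}}\Big),
$$

and put $w_{n+1}=0$. Note that $\sum_kw_k^2\le2(1+\log n)\le4\log n$.

A *signed list* is an ordering $\pi_1,\dots,\pi_n$ of the vertices in which $P$ comes first, together with signs $\sigma_1,\dots,\sigma_n\in\{\pm1\}$. Its *vector* $v$ is given by $v_{\pi_k}=\sigma_kw_k$.

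Given a unit vector $x$, list $P$ and then its complement, each in decreasing order of $|x_i|$. Then $|x_{\pi_k}|\le w_k$ for all $k$. By (2), $f(x)\le f(v)$ for the vector $v$ of some signed list. So it is enough to bound $f$ on these vectors.

For a signed list and $p<k,m\le n$, put

$$
Q_k=\sigma_k\sum_{i<j<k}\sigma_i\sigma_j\,w_iw_j\,\epsilon_{\pi_i\pi_j}\epsilon_{\pi_i\pi_k}\epsilon_{\pi_j\pi_k},\qquad S_m=\sum_{k=p+1}^mQ_k ,
$$

where the first sum is over $i$ and $j$. A triple fails to lie in $P$ exactly when its last vertex has position $k>p$. Hence $f(v)=\sum_{k>p}w_kQ_k$.

**Lemma 1.** *With probability at least $1-5n^{-2}$, every signed list satisfies $S_m\le24m(\log n)^2$ for all $p<m\le n$.*

Suppose that this event holds. The weights $w_m$ decrease for $m>p$, so summation by parts gives

$$
\begin{aligned}
f(v)=\sum_{m=p+1}^n(w_m-w_{m+1})S_m
&\le24(\log n)^2\sum_{m=p+1}^n(w_m-w_{m+1})\,m\\
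&=24(\log n)^2\Big(p\,w_{p+1}+\sum_{m=p+1}^nw_m\Big)\\
&\le24(\log n)^2\,(p+2\sqrt n).
\end{aligned}
$$

Theorem 1 now follows from (1).

### 3.1 Proof of Lemma 1

We need one estimate.

**Lemma 2.** *Let $\xi_1,\dots,\xi_d$ be independent uniform signs. Suppose that $b_i\ge0$, $\sum_ib_i^2\le\frac12$, and $|a_{ij}|\le b_ib_j$ for $i<j$. Then*

$$
\mathbf E\exp\Big(\sum_{i<j}a_{ij}\xi_i\xi_j\Big)\le\sqrt2 .
$$

**Proof.** Let $g,g_1,\dots,g_d$ be independent standard normal variables. We have $0\le\mathbf E\,\xi_i^r\le\mathbf E\,g_i^r$ for every integer $r\ge0$. So, expanding into monomials and comparing term by term,

$$
\mathbf E\Big(\sum_{i<j}a_{ij}\xi_i\xi_j\Big)^r\le\mathbf E\Big(\frac12\sum_{i,j}b_ib_jg_ig_j\Big)^r\le\mathbf E\,(g^2/4)^r .
$$

The second inequality holds because $\sum_ib_ig_i$ is a centred normal variable of variance at most $\frac12$. Divide by $r!$, sum over $r$, and use $\mathbf E\,e^{g^2/4}=\sqrt2$. $\square$

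Now fix a signed list and $k>p$, and condition on the graph induced on $\pi_1,\dots,\pi_{k-1}$. This determines every $Q_\ell$ with $p<\ell<k$, and every $\epsilon_{\pi_i\pi_j}$ with $i<j<k$. Since $\pi_k\notin P$, the signs $\xi_i=\epsilon_{\pi_i\pi_k}$, $i<k$, are still independent and uniform. Lemma 2, with $b_i=w_i/\sqrt{8\log n}$, shows that the conditional expectation of $\exp(Q_k/(8\log n))$ is at most $\sqrt2$. Applying this for $k=m,m-1,\dots,p+1$ gives

$$
\mathbf E\exp\Big(\frac{S_m}{8\log n}\Big)\le2^{m/2}.
$$

By Markov's inequality, $\Pr\big(S_m>24m(\log n)^2\big)\le2^{m/2}n^{-3m}$.

The random variable $S_m$ involves only the first $m$ vertices and signs of the list, and there are at most $(2n)^m$ choices for these. So the event in Lemma 1 fails with probability at most

$$
\sum_{m\ge1}(2n)^m\,2^{m/2}\,n^{-3m}\le\sum_{m\ge1}(3/n^2)^m\le5n^{-2}.
$$

This proves Lemma 1, and with it Theorem 1. $\square$

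## 4 Proof of Theorem 2

One logarithm in Section 3 came from the length of $w$, and the other from specifying the order of the vertices. Both disappear if we round to powers of two.

Let $W$ be the set of vectors $v$ with $|v|^2\le6$ such that

$$
\sqrt p\,|v_i|\in\{1,2,4,\dots\}\ \text{ for }i\in P,\qquad \sqrt n\,|v_i|\in\{1,2,4,\dots\}\ \text{ for }i\notin P.
$$

Given a unit vector $x$, round each $|x_i|$ up to the nearest permitted value $b_i$. Then $b_i^2\le4x_i^2+1/p$ for $i\in P$ and $b_i^2\le4x_i^2+1/n$ for $i\notin P$, so $\sum_ib_i^2\le6$. By (1) and (2),

$$
\|B\|\le27\max_{v\in W}f(v). \tag{3}
$$

For $j\ge0$ put $\alpha_j=2^j/\sqrt n$ and $M_j=6/\alpha_j^2$. Let $J$ be the largest $j$ with $M_j\ge1$. For $v\in W$, obtain $v^{(j)}$ from $v$ by setting to zero the coordinates $i\notin P$ with $|v_i|<\alpha_j$. Then $v^{(0)}=v$, while $v^{(J+1)}$ is supported on $P$ and so $f(v^{(J+1)})=0$. Thus

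$$
f(v)=\sum_{j=0}^J\Delta_j,\qquad\text{where }\Delta_j=f(v^{(j)})-f(v^{(j+1)}).
$$

Note that $\Delta_j$ depends on $v$ only through $v^{(j)}$.

Fix $j\le J$ and $v^{(j)}$. List $P$ first, then the other vertices with $|v_i|>\alpha_j$, and finally the other vertices with $|v_i|=\alpha_j$. The final group has at most $M_j$ members, and $\Delta_j$ is the contribution of the triples whose last vertex is in that group. A vertex $k$ of the group is charged

$$
\pm\alpha_j\sum_{\{h,i\}}v_hv_i\,\epsilon_{hi}\epsilon_{hk}\epsilon_{ik},
$$

where the sum is over pairs of distinct vertices listed before $k$. Conditioning as in Section 3.1, and using Lemma 2 with $b_i=|v_i|/\sqrt{12}$, we get

$$
\mathbf E\exp\Big(\frac{\Delta_j}{12\alpha_j}\Big)\le2^{M_j/2}. \tag{4}
$$

Next we bound the number $N_j$ of possible vectors $v^{(j)}$. For $0<s\le\frac12$,

$$
\#\{y\in\mathbb Z^d:|y|^2\le M\}\le s^{-M}\Big(\sum_{r\in\mathbb Z}s^{r^2}\Big)^d\le s^{-M}e^{4sd}.
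$$

On $P$, the vector $\sqrt p\,v^{(j)}$ is integral and has squared length at most $6p$. Taking $s=\frac12$ gives at most $e^{7p}$ choices. Outside $P$, the vector $v^{(j)}/\alpha_j$ is integral and has squared length at most $M_j$. Taking $s=4^{-j-1}$ gives at most $4^{(j+1)M_j}e^{M_j/6}$ choices. Since $\log4+\frac16+\frac12\log2<2$,

$$
N_j\,2^{M_j/2}\le\exp\big(7p+2(j+1)M_j\big). \tag{5}
$$

By (4), (5) and Markov's inequality, the bound

$$
\Delta_j\le12\alpha_j\big(7p+3(j+1)M_j+\sqrt n\big) \tag{6}
$$

fails for some $v\in W$ with probability at most $e^{-(j+1)M_j-\sqrt n}\le e^{-(j+1)}e^{-\sqrt n}$. So, with probability at least $1-e^{-\sqrt n}$, it holds for all $v\in W$ and all $j\le J$. Finally,

$$
\sum_{j=0}^J\alpha_j\le2\sqrt6<5,\qquad \sum_{j=0}^J(j+1)\alpha_jM_j\le6\sqrt n\sum_{j\ge0}(j+1)2^{-j}=24\sqrt n .
$$

Summing (6) over $j$ gives $f(v)\le420p+924\sqrt n$ for all $v\in W$, and (3) completes the proof. $\square$

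## 5 Proof of the Corollaries

We argue as in [7]. For unit vectors $x,y,z$, the difference $A(x,y,z)-B(x,y,z)$ is the sum of $x_iy_jz_k$ over distinct $i,j,k\in P$. The same sum over all $i,j,k\in P$ equals $p^{3/2}(x\cdot u)(y\cdot u)(z\cdot u)$. The terms with $i=j$ have total absolute value

$$
\sum_{i\in P}|x_iy_i|\sum_{k\in P}|z_k|\le\sqrt p,
$$

and the same bound holds for $i=k$ and for $j=k$. Therefore

$$
\big|A(x,y,z)-p^{3/2}(x\cdot u)(y\cdot u)(z\cdot u)\big|\le\eta,\qquad\text{where }\eta=\|B\|+3\sqrt p. \tag{7}
$$

By Theorem 2, whp $\eta=O(n^{1/2}+p)$. This gives Corollary 3.

For Corollary 4, suppose that $x,y,z$ are unit vectors with $A(x,y,z)\ge A(u,u,u)$. Applying (7) to both sides yields

$$
(x\cdot u)(y\cdot u)(z\cdot u)\ge1-2\eta\,p^{-3/2}.
$$

When $p/n^{1/3}\to\infty$, the right side is whp $1-o(1)$. Each factor on the left has absolute value at most 1, which gives the first assertion. Taking $x=y=z$ gives the second. $\square$
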